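\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\rev}{rev}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\eqdef}{\triangleq}
\newcommand{\tO}{\tilde O}

\title{Proper Submultiplicative Glivenko-Cantelli\\ and the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

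\begin{document}
\maketitle

\begin{abstract}
On the real line, the empirical distribution approximates a Cumulative Distribution Function (CDF) $F$ to within $\eps\cdot F(t)^\alpha$ at every $t$. In the plane it does not. We ask whether some other distribution, computed from the sample, has this submultiplicative guarantee.

For CDFs on $\R^d$ the answer is yes. We determine the sample complexity, up to logarithmic factors, for every even $d$, every $\alpha\in[1/2,1)$ and every sufficiently high confidence. The exponent of $1/\eps$ grows linearly with $d$, although it is independent of $d$ if the estimates need not come from a distribution. For $\alpha=1/2$ and constant confidence it is $2$, $27/7$ and $28/5$ in dimensions $2$, $4$ and $6$, and $(5d+4)/6$ in higher even dimensions.

For general classes of events that are closed under complements we give a characterization: such an estimator exists if and only if the Radon number of the class is finite. We apply our bounds to estimating the revenues of many goods from one synthetic market.
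\end{abstract}

\section{Introduction}\label{sec:intro}

A sample is often used as a stand-in for the population from which it was drawn. When rare events carry large payoffs, the stand-in should be especially accurate on rare events. Let $\mu$ be a distribution with CDF $F$, and let $\mu_n$ and $F_n$ be the empirical distribution and empirical CDF of $n$ independent draws from $\mu$. On the line, the sample itself has this property.

\begin{theorem}[\citealp{ABGMMY}]\label{t:source}
For all $\eps,\delta>0$ and $0\le\alpha<1$ there is $n_0$ such that the following holds for every distribution on $\R$ and every $n>n_0$. With probability at least $1-\delta$, we have $|F(t)-F_n(t)|\le\eps\cdot F(t)^\alpha$ for all $t$.
\end{theorem}

\citeauthor{ABGMMY} point out that the theorem is fragile, as it fails for the class of singletons. It also fails for bivariate CDFs. If $\mu$ is uniform on the segment from $(0,1)$ to $(1,0)$, then at every sample point $F=0$ while $F_n\ge1/n$.

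If a table of numbers is all we want, there is an easy repair: report $F_n(t)$ when it exceeds roughly $(\ln n)/n$, and report $0$ otherwise. For $\alpha\ge1/2$ this takes $\tO(\eps^{-1/(1-\alpha)})$ samples in any fixed dimension (Lemma~\ref{l:table}). However, the resulting table need not be the CDF of any distribution, so one cannot draw from it or take expectations under it. This suggests the following question.
\begin{quote}
\emph{When the empirical distribution has no submultiplicative guarantee, can we compute from the sample another distribution that has one? How many samples does this take?}
\end{quote}

Let $\F$ be a class of subsets of a domain $X$. A distribution $\nu$ is an \emph{$(\eps,\alpha)$-approximation} of $\mu$ if
\[\forall A\in\F:\quad|\nu(A)-\mu(A)|\le\eps\cdot\mu(A)^\alpha.\]
A \emph{proper estimator} is a possibly randomized map from samples in $X^n$ to distributions supported on at most $m$ points of $X$, where the finite number $m$ may depend on the estimator.\footnote{For singletons, an estimator could otherwise hide its mass in an atomless distribution that the class does not see. Our lower bounds in $\R^d$ hold for arbitrary Borel outputs as well. We make the usual measurability assumptions throughout.} Let $n_\F(\eps,\delta,\alpha)$ be the least $n\ge1$ for which some proper estimator returns, for every $\mu$, an $(\eps,\alpha)$-approximation with probability at least $1-\delta$.

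CDFs on $\R^d$ correspond to the class $\Or_d$ of \emph{orthants} $\{x:x\le t\}$, where the order is coordinatewise. To state our first main result, set
\begin{equation}\label{eq:N}
K\eqdef\eps^{-\frac{d}{2(1-\alpha)}},\qquad
n_r\eqdef\Biggl(\frac{K^{r-1}}{\eps}\Bigl(\frac K\delta\Bigr)^{\alpha/r}\Biggr)^{\frac1{r-\alpha}},\qquad
N_d\eqdef\inf_{r\in\{1,2,\ldots\}}n_r.
\end{equation}
The notation $\tO,\tilde\Omega,\tilde\Theta$ hides powers of $\ln\frac1{\eps\delta}$ and constants that depend on $d$ and $\alpha$.

\begin{theorem}[Multivariate CDFs]\label{t:cdf}
Fix $d\ge2$ and $1/2\le\alpha<1$, and let $0<\eps,\delta\le1/20$. If $d$ is even, then
\[n_{\Or_d}(\eps,\delta,\alpha)=\tilde\Theta(N_d).\]
If $d$ is odd, then $n_{\Or_d}(\eps,\delta,\alpha)$ is between $\tilde\Omega(N_{d-1})$ and $\tO(N_d)$.
\end{theorem}

We always have $K^{5/6}\le N_d\le K$. So in the plane a distribution costs no more than the table, up to logarithms, while from dimension four on it costs polynomially more. The bound $N_d\le K$ also shows that a polylogarithmic dependence on $1/\delta$ is attainable. For the empirical CDF, \citeauthor{ABGMMY} show that the dependence is polynomial even on the line.

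\begin{example}
Let $\alpha=1/2$ and fix $\delta$. Then $N_d=\Theta(\eps^{-\kappa})$ for $\kappa=d-\sup_r\frac{(d-2)r-d}{r(2r-1)}$:
\[
\begin{array}{c|cccc}
d&2&4&6&8,10,12,\ldots\\\hline
\kappa&2&27/7&28/5&(5d+4)/6\\
\text{best }r&\infty&4&3&2
\end{array}
\]
\end{example}

The integer $r$ counts collisions. The hardest distributions live on about $K$ cells, and the estimator is forced to put much of its mass inside these cells. With $n<K$ samples, about $K(n/K)^r$ cells are hit $r$ times. Being hit $r$ times certifies a probability of only $q=(\delta/K)^{1/r}/n$, so such a cell can safely carry mass $\eps q^\alpha$. These masses add up to $1$ exactly when $n=n_r$. Most of the work in the upper bound is to show that every distribution can be reduced to about $K$ cells, and that the cells can be found from far fewer than $K$ samples when $d>2$.

Our second main result says for which classes the question has a positive answer. We consider classes that are closed under complements, which amounts to asking for accuracy on both very unlikely and very likely events. The \emph{hull} $\conv(S)$ of $S\subseteq X$ is the intersection of the members of $\F$ that contain $S$ (and is $X$ if there are none). The \emph{Radon number} of $\F$ is the least $\rho$ such that every set of $\rho$ points can be split into two parts whose hulls meet.

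\begin{theorem}[Characterization]\label{t:radon}
Let $\F$ be nonempty and closed under complements, and let $0<\alpha<1$.
\begin{enumerate}
\item If the Radon number of $\F$ is finite, then $n_\F(\eps,\delta,\alpha)$ is at most polynomial in $1/\eps$ and $\ln(1/\delta)$.
\item If it is infinite, then $n_\F(1/4,1/4,\alpha)=\infty$.
\end{enumerate}
\end{theorem}

For singletons in $\R$ and their complements, every finite set is its own hull, so no proper estimator repairs that counterexample. On the other hand, the class $\Hs_d$ of open and closed halfspaces in $\R^d$ has Radon number $d+2$. For this class we prove more.

\begin{theorem}[Halfspaces]\label{t:half}
With $d,\alpha,\eps,\delta$ as in Theorem~\ref{t:cdf},
\[\tilde\Omega\bigl(N_{2\lfloor d/2\rfloor}\bigr)\le n_{\Hs_d}(\eps,\delta,\alpha)\le\tO(K).\]
\end{theorem}

For even $d$ these bounds match once $\delta\le\exp(-\ln^2K)$. Indeed, then $n_r\ge K$ for $r\le\ln K$, and $n_r\ge K^{1-1/r}\ge K/e$ for larger $r$.

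\paragraph{An application to revenue learning.}
\citeauthor{ABGMMY} use Theorem~\ref{t:source} to show that the empirical revenues of one good converge uniformly over all prices, given a bound on a moment of the valuation. Suppose instead that consumers have $d$ features, and that the seller considers all goods whose value is an affine function of the features. The sample then overestimates the revenue of some niche goods by arbitrarily large amounts, even under the same moment bound. Theorem~\ref{t:half} yields a single synthetic market that is accurate for all goods and all prices.

\subsection{Related work}

\paragraph{Generalizations of Glivenko-Cantelli.}
Relative deviation bounds \citep{Vapnik,CGM} and sensitive approximations \citep{BCM,HS} give, for every VC class, a distribution with error $O(\eps\sqrt{\mu(A)}+\eps^2)$. The additive term allows the distribution to charge events of arbitrarily small probability. Theorem~\ref{t:cdf} determines the cost of removing that term. Ratio limit theorems \citep{Alexander,GK} concern the empirical distribution, and so they either exclude very rare events or impose conditions on the pair $(\F,\mu)$. Uniform estimation by other estimators was studied by \citet{CKW} and \citet{HMS}, for additive error. We are not aware of earlier work on proper estimators with submultiplicative error.

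\paragraph{Radon and Helly numbers.}
The closest relative of Theorem~\ref{t:radon} is the theorem of \citet{MY} that the Radon number characterizes the existence of weak $\eps$-nets. We follow them in combining a Helly property, which supplies points outside the sample, with a bound on the VC dimension. A weak net has to hit every likely convex set, whereas our distribution has to avoid unlikely events and be accurate on all the others. Helly-type parameters also govern proper PAC learning \citep{BHMZ}.

\paragraph{Techniques.}
Lemma~\ref{l:count} is a weighted version of two classical arguments: the sampling method of \citet{CS} and the proof of the asymptotic Upper Bound Theorem by \citet{Seidel}. The embedding of orthants as halfspaces is standard; see \citet{PT}. The iteration in Claim~\ref{c:partial} adapts the sampling idea of \citet{Clarkson}, with the analysis of \citet{GW}. Claim~\ref{c:entropy} is an entropy increment argument, as in \citet{Tao}. Partitions that are rarely cut by halfspaces with few points were studied by \citet{HS} and \citet{SZ}.

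\subsection{Paper organization}
Section~\ref{sec:rev} gives the application to revenues. Section~\ref{sec:cdf} proves Theorem~\ref{t:cdf} and the lower bound of Theorem~\ref{t:half}. Section~\ref{sec:general} proves Theorem~\ref{t:radon} and the upper bound of Theorem~\ref{t:half}. Section~\ref{sec:disc} lists what remains open. Two lemmas are proved in the appendices.

\section{Uniform Convergence of Synthetic Revenues}\label{sec:rev}

\subsection{Model}
A consumer is a feature vector $x\in\R^d$ drawn from $\mu$. A good $g=(a,b)\in\R^d\times\R$ is worth $V_g(x)\eqdef\max\{0,\langle a,x\rangle+b\}$ to her. Posting the price $p>0$ yields the revenue
\[\rev(g,p;\mu)\eqdef p\cdot\mu\bigl(\{x:V_g(x)\ge p\}\bigr).\]
Fix $0<\theta\le1$ and let $\|g\|\eqdef\E_\mu[V_g^{1+\theta}]^{1/(1+\theta)}$. We call $\nu$ an \emph{$\eps$-accurate market} if
\[\forall g,p:\quad\bigl|\rev(g,p;\nu)-\rev(g,p;\mu)\bigr|\le\eps\|g\|.\]

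The sample need not be an $\eps$-accurate market for any $\eps$ and $n$. Let $\mu$ be uniform on a circle. Choose $g$ with $\|g\|=1$ so that $V_g$ is positive exactly on an arc of probability $s$ centered at the first sample point $x_1$. The price $V_g(x_1)\ge s^{-1/(1+\theta)}$ has true revenue $0$, and its empirical revenue tends to infinity as $s\to0$.

\subsection{Bounds on the sample size}

\begin{theorem}\label{t:rev}
Let $d\ge2$, $\alpha=\frac1{1+\theta}$ and $0<\eps,\delta\le1/20$. A proper estimator with $\tO\bigl(\eps^{-d(1+\theta)/(2\theta)}\bigr)$ samples returns an $\eps$-accurate market with probability at least $1-\delta$, for every $\mu$. Every estimator with this guarantee needs $\tilde\Omega(N_{2\lfloor d/2\rfloor})$ samples.
\end{theorem}

\begin{proof}
The upper bound uses the reduction of \citet{ABGMMY}. The set $A=\{V_g\ge p\}$ is a halfspace or is trivial, and Markov's inequality gives $p\cdot\mu(A)^\alpha\le\|g\|$. So an $(\eps,\alpha)$-approximation for $\Hs_d$ is an $\eps$-accurate market, and Theorem~\ref{t:half} applies.

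The lower bound in Section~\ref{sec:lower} uses only halfspaces $A=\{f\le c\}$ where $0<c\le2/3$ and $f$ is affine with nonnegative integer values on the support of $\mu$. The good with $V_g=\max\{0,1-f\}$ has $\|g\|=\mu(A)^\alpha$, and its buyers at price $1-c\ge1/3$ form the set $A$. An $\eps$-accurate market therefore has error at most $3\eps\mu(A)^\alpha$ on these halfspaces, and that proof applies with $3\eps$ in place of $\eps$.
\end{proof}

\section{Multivariate CDFs}\label{sec:cdf}

The exponents of $\eps$ and $\delta$ in $n_r$ are bounded uniformly in $r$. Hence multiplying $\eps$ or $\delta$ by a constant changes $N_d$ by a constant factor. In upper bounds it thus suffices to obtain error $O(\eps)\mu(A)^\alpha$ with probability $1-O(\delta)$, for small $\eps$. Write
\[\Delta_\tau(p)\eqdef\min\{p,\sqrt{\tau p}\}.\]
This function of $p$ is increasing, concave and subadditive. For $1/2\le\alpha<1$ and $B\ge1$,
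\begin{equation}\label{eq:Delta}
\Delta_\tau(p)\le\tau^{1-\alpha}p^\alpha
\qquad\text{and}\qquad
\min\bigl\{p,\,B(\sqrt{\tau p}+\tau)\bigr\}\le\Delta_{4B^2\tau}(p).
\end{equation}
The first inequality bounds a minimum by a weighted geometric mean. The second follows by considering $p\le\tau$ and $p>\tau$. In statements involving $\tau\in(0,1]$ and $\delta\le1/2$, the notation $\tO$ hides powers of $\ln\frac2{\tau\delta}$.

We use the relative deviation bounds of Vapnik and Chervonenkis \citep{Vapnik,CGM}. For a class of VC dimension $v$, each of the suprema $\sup_A\frac{\mu(A)-\mu_n(A)}{\sqrt{\mu(A)}}$ and $\sup_A\frac{\mu_n(A)-\mu(A)}{\sqrt{\mu_n(A)}}$ exceeds $t$ with probability at most $4(2n+1)^ve^{-nt^2/4}$. So with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\forall A:\quad\Bigl|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\Bigr|\le\sqrt\gamma,
\qquad\text{where }\gamma\eqdef\frac{4v\ln(2n+1)+4\ln(8/\delta)}n.
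\end{equation}
The table from the introduction is $\bar\mu(A)\eqdef\mu_n(A)\cdot1_{\{\mu_n(A)\ge4\gamma\}}$.

\begin{lemma}\label{l:table}
If \eqref{eq:vc} holds, then for every $A$,
\[|\bar\mu(A)-\mu(A)|\le3\Delta_\gamma(\mu(A)),\qquad\bar\mu(A)\le4\mu(A),\qquad\mu(A)\le3\bar\mu(A)+9\gamma.\]
\end{lemma}
\begin{proof}
If $\mu_n(A)<4\gamma$, then $\bar\mu(A)=0$ and $\mu(A)\le9\gamma$. Otherwise $\mu(A)\ge\gamma$ and $\frac14\mu_n(A)\le\mu(A)\le\frac94\mu_n(A)$, so $|\mu_n(A)-\mu(A)|\le3\sqrt{\gamma\mu(A)}$. In both cases the three bounds follow.
\end{proof}

In the rest of this section, $N\eqdef N_d$ and $L\eqdef\ln(K/\delta)$.

\subsection{The lower bound}\label{sec:lower}

We treat $\Or_d$ and $\Hs_d$ together. An estimator in dimension $d$ gives one in dimension $d-1$, by padding the sample with a zero coordinate and projecting the output. So let $d=2j$, and consider an estimator that succeeds with $n$ samples. We may assume that $n+L\le cK$ for a small constant $c$, since otherwise $n\ge cK/(2L)=\tilde\Omega(N)$. In particular $\eps$ is small. Set
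\[m\eqdef\bigl\lfloor(2j\eps)^{-1/(1-\alpha)}\bigr\rfloor,\qquad k\eqdef m^j=\Theta(K),\qquad\psi(p)\eqdef p+\eps p^\alpha.\]

\begin{claim}\label{c:cells}
There are distinct points $z_u\in\R^d$ and sets $Q_u$, indexed by $u\in[m]^j$, with the following property. If $\mu$ is supported on these points and $\nu$ is an $(\eps,\alpha)$-approximation of $\mu$, then $w_u\eqdef\nu(Q_u)$ satisfies
\[\sum_uw_u\ge\tfrac12\qquad\text{and}\qquad\forall u:\ w_u\le\psi\bigl(\mu(\{z_u\})\bigr).\]
\end{claim}

\begin{proof}
We construct members $A_{i,t}$ of the class, for $i\in[j]$ and $t\in[m]$, such that:
\begin{enumerate}
\item[(a)] $z_u\in A_{i,t}$ if and only if $u_i=t$;
\item[(b)] for $t\ne t'$, the set $A_{i,t}\cap A_{i,t'}$ lies in a member of the class that contains none of the points;
\item[(c)] $Q_u\eqdef\bigcap_iA_{i,u_i}$ lies in a member of the class that contains only the point $z_u$.
\end{enumerate}
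For orthants, let $z_u=(u_1,-u_1,\ldots,u_j,-u_j)$. The corner of $A_{i,t}$ has $t$ and $-t$ in coordinates $2i-1$ and $2i$, and $m$ elsewhere. Properties (b) and (c) hold because orthants are closed under intersection.

For halfspaces, let $z_u=(u_1,u_1^2,\ldots,u_j,u_j^2)$ and $f_{i,t}(y)=y_{2i}-2ty_{2i-1}+t^2$, so that $f_{i,t}(z_u)=(u_i-t)^2$. Take $A_{i,t}=\{f_{i,t}\le\frac1{3j}\}$. The halfspace $\{f_{i,t}+f_{i,t'}\le\frac23\}$ gives (b), and $\{\sum_if_{i,u_i}\le\frac13\}$ gives (c).

An approximation vanishes on members of the class that have $\mu$-measure zero. By (b), (a) and concavity, for every $i$,
\[\nu\Bigl(\bigcup_tA_{i,t}\Bigr)=\sum_t\nu(A_{i,t})\ge1-\eps\sum_t\mu(A_{i,t})^\alpha\ge1-\eps m^{1-\alpha}\ge1-\frac1{2j}.\]
Intersecting over $i$ gives $\nu(\bigcup_uQ_u)\ge1/2$. The bound on $w_u$ follows from (c).
\end{proof}

We now choose $\mu$ at random, so that some of the points are much lighter than they look. Let $I\eqdef\lceil\log_2(k/\delta)\rceil$. Draw independent variables $t_u$, each equal to $0$ or to $1$ with probability $1/3$ apiece, and to each of $2^{-1},\ldots,2^{-I}$ with probability $1/(3I)$. Let $\mu(\{z_u\})$ be proportional to $t_u$. Given these variables, draw independent Poisson counts $R_u$ with means $\zeta t_u$, where
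\[\zeta\eqdef32(n+L)/k\le1/100.\]
By Chernoff bounds, $\sum_ut_u\ge k/4$ and $\sum_uR_u\ge n$, except with probability $2\delta$.

List $R_u$ copies of each $z_u$ in random order, and give the first $n$ to the estimator. Conditioned on the $t_u$ and on $\sum_uR_u\ge n$, these are independent draws from $\mu$. Let $w$ be the vector from Claim~\ref{c:cells}, or $w=0$ if the list is too short. With probability at least $1-3\delta$,
\begin{equation}\label{eq:success}
\sum_uw_u\ge\tfrac12\qquad\text{and}\qquad\forall u:\ w_u\le\psi(4t_u/k).
\end{equation}

By Markov's inequality, with probability at least $1/2$ over $(R,w)$, the conditional probability that \eqref{eq:success} fails is at most $6\delta$. Let $k_r$ be the number of $u$ with $R_u=r$. Since $\E[k_r]\le k\zeta^r$, with probability at least $1-\sum_{r\ge1}4^{-r}=2/3$ we have $k_r\le k(4\zeta)^r$ for all $r\ge1$. Fix an outcome $(R,w)$ with both properties.

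\begin{claim}\label{c:posterior}
We have $w_u=0$ whenever $R_u=0$. For the other $u$ there are $s_u\in(0,1]$ such that $w_u\le\psi(4s_u/k)$ and
\[\sum_{u:R_u\ge1}(s_u/2)^{R_u}\le100I\delta.\]
\end{claim}

\begin{proof}
The vector $w$ depends on the $t_u$ only through the counts. So the $t_u$ remain independent given $(R,w)$. If $\pi$ is their prior, then for $R_u=r$ (with $0^0=1$),
\[\Pr[t_u=t\mid R,w]=\frac{\pi(t)e^{-\zeta t}t^r}{\sum_{t'}\pi(t')e^{-\zeta t'}t'^r}\ge\pi(t)e^{-\zeta t}t^r.\]
If $R_u=0$, then $t_u=0$ with conditional probability at least $1/3>6\delta$. This forces $w_u=0$.

If $R_u\ge1$, let $s_u$ be the least element of $\{2^{-I},\ldots,2^{-1},1\}$ with $w_u\le\psi(4s_u/k)$. It exists, as otherwise \eqref{eq:success} surely fails. When $s_u>2^{-I}$, the event $t_u=s_u/2$ violates \eqref{eq:success} and has conditional probability at least $(s_u/2)^{R_u}/(3eI)$. These events are independent, so their probabilities sum to at most $-\ln(1-6\delta)\le12\delta$. Such $u$ therefore contribute at most $36eI\delta$ to the sum in the claim. Those with $s_u=2^{-I}$ contribute at most $k2^{-I}\le\delta$.
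\end{proof}

By Claim~\ref{c:posterior} and H\"older's inequality,
\begin{align*}
\frac12\le\sum_uw_u
&\le\sum_{r\ge1}\biggl(\frac{4k_r}k+\eps\Bigl(\frac8k\Bigr)^\alpha k_r^{1-\alpha/r}(100I\delta)^{\alpha/r}\biggr)\\
&\le\frac16+800I\sum_{r\ge1}\eps k^{1-\alpha}\Bigl(\frac\delta k\Bigr)^{\alpha/r}(4\zeta)^{r-\alpha}.
\end{align*}
By \eqref{eq:N}, $\eps K^{1-\alpha}(\delta/K)^{\alpha/r}=(K/n_r)^{r-\alpha}\le(K/N)^{r-\alpha}$. Since $k=\Theta(K)$, we obtain
\[\sum_{r\ge1}(4\zeta K/N)^{r-\alpha}=\Omega(1/I).\]
Hence $\zeta K=\Omega\bigl(NI^{-1/(1-\alpha)}\bigr)$. As $\zeta K=O(n+L)=O(nL)$, this gives $n=\tilde\Omega(N)$, which proves the lower bounds in Theorems~\ref{t:cdf} and~\ref{t:half}.\qed

\subsection{The upper bound}\label{sec:upper}

Here $d\ge2$ may be even or odd. The \emph{cells} of a finite family $\cR$ of sets are the classes of points that belong to the same members of $\cR$. The next lemma is the source of the exponent $d/2$.

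\begin{lemma}\label{l:count}
Let $\sigma$ be a distribution on $\R^d$, let $\cR$ be a finite subfamily of $\Hs_d$ or of $\Or_d$, and let $0<\tau\le1\le\Lambda$. Suppose that numbers $p_A\ge\max\{\sigma(A),\tau\}$ satisfy $\sum_{A\in\cR}\sqrt{\tau p_A}\le\Lambda$. Then some $O\bigl((\Lambda^2/\tau)^{d/2}\bigr)$ cells of $\cR$ have total $\sigma$-measure at least $1/2$. These cells are determined by $\cR$, $\tau$, $\Lambda$ and the $p_A$.
\end{lemma}

It lets us find a short list of candidate atoms, onto which $\mu$ can be pushed upward with little error and with no tiny masses.

\begin{lemma}\label{l:dict}
There are a number $M=\tO(\tau^{-d/2})$ and a procedure that uses $\tO(1/\tau)$ samples and outputs a set $Z\subseteq\R^d$, such that the following holds with probability at least $1-\delta$. We have $|Z|\le M$, and there are disjoint sets $E_z\subseteq\{x:x\le z\}$, for $z\in Z$, such that:
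\begin{enumerate}
\item each mass $g_z\eqdef\mu(E_z)$ is either $0$ or at least $1/M$;
\item for every orthant $A$, the sum $g(A)\eqdef\sum_{z\in A\cap Z}g_z$ satisfies $0\le\mu(A)-g(A)\le\Delta_\tau(\mu(A))$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{l:count} and~\ref{l:dict} are proved in Appendices~\ref{app:count} and~\ref{app:dict}. The procedure does not learn the masses $g_z$, and many candidates may have $F(z)=0$. The estimator uses collisions to pick safe ones.

\paragraph{Parameters.}
Let $\tau\eqdef\eps^{1/(1-\alpha)}$, so that $K=\tau^{-d/2}$ and $M=\tO(K)$. If $\min_{r\le L}n_r\le K$, let $r$ attain this minimum and put $N'=n_r$. Otherwise put $r=\lceil L\rceil$ and $N'=K$. Every $r'>L$ has $n_{r'}\ge K^{1-1/r'}\ge K/e$, so $N'\le eN$. Moreover,
\begin{equation}\label{eq:Nprime}
(N')^{i-\alpha}\ge\frac{K^{i-1}}{e\eps}\Bigl(\frac K\delta\Bigr)^{\alpha/r}\qquad\text{for }i\in\{1,r\}.
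\end{equation}
In the first case this follows from \eqref{eq:N} and $N'\le K$. In the second it follows from $K^{1-\alpha}\ge1/\eps$ and $(K/\delta)^{\alpha/r}\le e$.

For a sample size $n$, define
\[q\eqdef\frac1n\Bigl(\frac\delta M\Bigr)^{1/r},\qquad
\lambda\eqdef L\cdot\max\biggl\{\frac Ln,\ \frac1M\Bigl(\frac{2erM}n\Bigr)^r\biggr\}.\]
We choose $n$ so that $\lambda\le\eps q^\alpha$, that is,
\[n^{1-\alpha}\ge\frac{L^2}\eps\Bigl(\frac M\delta\Bigr)^{\alpha/r}\qquad\text{and}\qquad
n^{r-\alpha}\ge\frac{L(2er)^rM^{r-1}}\eps\Bigl(\frac M\delta\Bigr)^{\alpha/r}.\]
Since $r-\alpha\ge(1-\alpha)r$ and $r\le L+1$, \eqref{eq:Nprime} shows that some $n=\tO(N')=\tO(N)$ works. The first condition gives $n\ge1/\tau$. Consequently $q\le\tau$ and $\lambda\le\eps\tau^\alpha=\tau$. Also, the quantity $\gamma$ of \eqref{eq:vc} for orthants is $O(L/n)=O(\lambda)$.

\paragraph{The estimator.}
Compute $Z$ by Lemma~\ref{l:dict}. Then draw $n$ new samples, and let $\bar\mu$ be their table. The total number of samples is $\tO(N)$. Call $z\in Z$ \emph{confirmed} if at least $r$ of the new samples are $\le z$. Output any distribution $\nu$ on the confirmed points such that
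\begin{equation}\label{eq:lp}
\forall A\in\Or_d:\quad|\nu(A)-\bar\mu(A)|\le C_0\bigl(\Delta_\tau(\bar\mu(A))+\lambda\bigr),
\end{equation}
where $C_0$ is a large constant. This is a finite system of linear inequalities. If it has no solution, or if $|Z|>M$, output a fixed point mass. In the two claims below we condition on the success of Lemma~\ref{l:dict}.

\begin{claim}\label{c:sound}
With probability at least $1-2\delta$, every distribution on the confirmed points that satisfies \eqref{eq:lp} is an $(O(\eps),\alpha)$-approximation of $\mu$.
\end{claim}

\begin{proof}
A point with $F(z)<q$ is confirmed with probability at most $(nq)^r=\delta/M$. Assume that no such point is confirmed, and that \eqref{eq:vc} holds. Let $A$ be an orthant.

If $\mu(A)<q$, then $A$ contains no confirmed point, because $z\in A$ implies $F(z)\le\mu(A)$. The error is then $\mu(A)$, which is at most $\eps\mu(A)^\alpha$ since $q\le\tau$.

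If $\mu(A)\ge q$, then Lemma~\ref{l:table} and \eqref{eq:lp} bound the error by $O\bigl(\Delta_\tau(\mu(A))+\lambda\bigr)$. This is $O(\eps)\mu(A)^\alpha$, by \eqref{eq:Delta} and $\lambda\le\eps q^\alpha$.
\end{proof}

\begin{claim}\label{c:feasible}
With probability $1-O(\delta)$, some distribution on the confirmed points satisfies \eqref{eq:lp}.
\end{claim}

\begin{proof}
Extend the new sample to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n/2$. Then $n'\le n$ except with probability $\delta$. Let $R_z$ be the number of the first $n'$ samples that lie in $E_z$. The $R_z$ are independent Poisson variables with means $\xi_z=ng_z/2$.

Since $r=O(L)$ and $\ln M=O(L)$, there is a constant $C$ such that, except with probability $\delta$, every $z$ with $\xi_z\ge CL$ has $R_z\ge r$. Define
\[w_z\eqdef\begin{cases}
g_z&\text{if }\xi_z=0\text{ or }\xi_z\ge CL,\\
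g_z\cdot1_{\{R_z\ge r\}}/\Pr[R_z\ge r]&\text{otherwise.}
\end{cases}\]
Outside the two exceptional events, the measure $w$ is supported on confirmed points. The $w_z$ are independent and have means $g_z$.

Each nonconstant $w_z$ is $O(\lambda/L)$. Indeed, if $\xi_z\ge r$, then $\Pr[R_z\ge r]\ge1/2$ and $w_z\le4CL/n$. If $\xi_z<r$, then $\Pr[R_z\ge r]\ge e^{-\xi_z}\xi_z^r/r!\ge(\xi_z/(er))^r$, and $g_z\ge1/M$ gives
\[w_z\le g_z^{1-r}\Bigl(\frac{2er}n\Bigr)^r\le\frac1M\Bigl(\frac{2erM}n\Bigr)^r.\]
Orthants cut at most $(M+1)^d$ subsets out of $Z$. By Bernstein's inequality and a union bound, except with probability $\delta$,
\[\forall A\in\Or_d:\quad|w(A)-g(A)|=O\bigl(\sqrt{\lambda g(A)}+\lambda\bigr).\]
Since $\lambda\le\tau$, we have $\sqrt{\lambda p}\le\Delta_\tau(p)+\lambda$ for all $p$. So $|w(A)-\mu(A)|=O\bigl(\Delta_\tau(\mu(A))+\lambda\bigr)$ by Lemma~\ref{l:dict}.

Letting $A$ increase to $\R^d$ shows that $w$ has total mass $1\pm O(\sqrt\tau)$. As $\sqrt\tau\,p\le\Delta_\tau(p)$ for $p\le1$, the normalization $\nu$ of $w$ obeys the same error bound. Finally, if \eqref{eq:vc} holds, Lemma~\ref{l:table} gives $|\bar\mu(A)-\mu(A)|=O(\Delta_\tau(\mu(A)))$ and $\Delta_\tau(\mu(A))\le3\Delta_\tau(\bar\mu(A))+O(\lambda)$. Thus $\nu$ satisfies \eqref{eq:lp}.
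\end{proof}

Claims~\ref{c:sound} and~\ref{c:feasible} complete the proof of Theorem~\ref{t:cdf}.\qed

\section{General Classes}\label{sec:general}

In this section $\F$ is nonempty and closed under complements, and constants may depend on its Radon number $\rho$.

\subsection{Finite Radon number}

If $\rho$ is finite, then the VC dimension of $\F$ is less than $\rho$, because complementary parts of a shattered set have disjoint hulls. Also, by the theorem of \citet{Levi}, a finite family of hulls has a common point provided that every subfamily of size at most $\rho$ has one. See \citet[Lemma 1.5]{MY}.

It follows that every nonempty finite list $G$ of points has a \emph{center}: a point $y$ such that every $A\in\F$ containing $y$ contains at least $|G|/\rho$ members of $G$. Indeed, any $\rho$ sublists of size greater than $(1-1/\rho)|G|$ intersect, so the hulls of all such sublists share a point $y$. If $|A\cap G|<|G|/\rho$, then the complement of $A$ contains one of these hulls, and so $y\notin A$.

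Our estimator splits the sample into groups and replaces each group by its center. For disjoint groups in a list of $n$ points, write
\[\cut(A)\eqdef\frac1n\sum_G\min\{|G\cap A|,|G\setminus A|\}.\]

\begin{claim}\label{c:pool}
Assume \eqref{eq:vc}, and let $\gamma\le\tau<1$. Suppose that disjoint groups, each of size at least $4\rho\gamma n$, cover all but at most $\tau n$ sample points, and that $\cut(A)\le\sqrt{\tau\mu_n(A)}$ for all $A\in\F$. Then the groups determine a distribution $\nu$ with at most $n$ atoms such that $|\nu(A)-\mu(A)|=O(\Delta_\tau(\mu(A)))$ for all $A\in\F$.
\end{claim}

\begin{proof}
Add the uncovered points to one of the groups. Now
\[\cut(A)\le\min\bigl\{\mu_n(A),\sqrt{\tau\mu_n(A)}+\tau\bigr\}\le2\Delta_\tau(\mu_n(A)).\]
Let $\nu$ put mass $|G|/n$ on a center of each group $G$. If this center lies in $A$, then $G$ contributes $|G\setminus A|/n$ to $\nu(A)-\mu_n(A)$, and $|G\setminus A|\le\rho\min\{|G\cap A|,|G\setminus A|\}$. If it does not, the same argument applies to the complement of $A$. Hence $|\nu(A)-\mu_n(A)|\le\rho\cut(A)$.

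If $\mu_n(A)<4\gamma$, then $A$ contains no center, so $\nu(A)=\bar\mu(A)=0$. Therefore $|\nu(A)-\bar\mu(A)|\le2\rho\Delta_\tau(\bar\mu(A))$ for every $A$, and Lemma~\ref{l:table} finishes the proof.
\end{proof}

\begin{claim}\label{c:entropy}
Let $\sigma$ be the uniform distribution on a list of $m$ points, and let $\tau>0$. There is a finite $\cR\subseteq\F$ such that $\sigma(A)>\tau$ for all $A\in\cR$, $\sum_{A\in\cR}\sqrt{\tau\sigma(A)}\le\log_2m$, and the partition of the list into cells of $\cR$ has $\cut(A)\le\sqrt{\tau\sigma(A)}$ for all $A\in\F$.
\end{claim}

\begin{proof}
Start from $\cR=\emptyset$, and keep adding a set with $\cut(A)>\sqrt{\tau\sigma(A)}$ while one exists. Such a set has $\sigma(A)>\tau$, because $\cut(A)\le\sigma(A)$. The binary entropy of $p$ is at least $\min\{p,1-p\}$, so adding $A$ raises the entropy of the partition by at least $\cut(A)$. This entropy never exceeds $\log_2m$.
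\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:radon}, item 1]
An $(\eps,1/2)$-approximation is an $(\eps,\alpha)$-approximation for every smaller $\alpha$, so assume $\alpha\ge1/2$. Let $\tau=\eps^{1/(1-\alpha)}$, and apply Claim~\ref{c:entropy} to the sample. Then $|\cR|\le(\log_2n)/\tau$. The dual VC dimension of $\F$ is at most $2^\rho-1$ \citep{Assouad}, so by Sauer's lemma $\cR$ has at most $(1+|\cR|)^{2^\rho-1}$ cells. For a suitable $n=\tO(\tau^{-2^\rho})$, the cells with fewer than $4\rho\gamma n$ sample points therefore contain at most $\tau n$ points in total. Use the other cells as groups in Claim~\ref{c:pool}, and apply \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:half}]
Let $\tau>0$ be small. We form groups in stages. Suppose that $m>\tau n$ sample points are still ungrouped, and let $\sigma$ be uniform on them. Apply Claim~\ref{c:entropy} with $\tau'=\tau n/m$, and then Lemma~\ref{l:count} with $\tau'$, $p_A=\sigma(A)$ and $\Lambda=\log_2n$. At least $m/2$ of these points lie in
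\[O\bigl((\Lambda^2/\tau')^{d/2}\bigr)\le O\bigl(\Lambda^d\tau^{-d/2}\bigr)\cdot m/n\]
cells. For a suitable $n=\tO(\tau^{-d/2})$, those of these cells that have fewer than $4\rho\gamma n$ points contain at most $m/4$ points in total. The others become groups. They cover at least $m/4$ points, and they add at most $\frac mn\sqrt{\tau'\sigma(A)}\le\sqrt{\tau\mu_n(A)}$ to $\cut(A)$.

After $J=O(\ln(1/\tau))$ stages, at most $\tau n$ points remain. Apply Claim~\ref{c:pool} with $J^2\tau$ in place of $\tau$. By \eqref{eq:Delta}, it suffices to choose $\tau=\tilde\Omega(\eps^{1/(1-\alpha)})$ with $J^2\tau\le\eps^{1/(1-\alpha)}$. Then $n=\tO(K)$.
\end{proof}

\subsection{Infinite Radon number}

\begin{proof}[Proof of Theorem~\ref{t:radon}, item 2]
Suppose that a proper estimator with $n$ samples and at most $m$ atoms succeeds for $\eps=\delta=1/4$. We bound the Radon number in terms of $n$, $m$ and $\alpha$.

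First, the VC dimension is less than $8n$. Otherwise, let $\mu$ be uniform on a random half $I$ of a shattered set of size $8n$. Given the sample, $I$ is uniform among the halves that contain it. We can couple two such halves $I,I'$ so that they share only the sampled points. A member of $\F$ with trace $I$ has probability $1$ under the first distribution and at most $1/4$ under the second. No output approximates both, so the estimator succeeds with probability at most $1/2$, a contradiction.

Next, let $C_1,\ldots,C_h$ be a minimal family of hulls with empty intersection. We claim that $h\le H\eqdef(2m)^{1/\alpha}$. Choose $z_i\in\bigcap_{l\ne i}C_l$, and let $\mu$ be uniform on $z_1,\ldots,z_h$. This $\mu$ has a $(1/4,\alpha)$-approximation with at most $m$ atoms, and some atom $y$ has mass at least $1/m$. For some $i$ we have $y\notin C_i$, so some member of $\F$ contains $C_i$ and misses $y$. Its complement contains $y$ and has $\mu$-measure at most $1/h$. Hence $1/m\le2h^{-\alpha}$, as claimed.

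Finally, let $S$ be a finite set such that $\conv(I)\cap\conv(S\setminus I)=\emptyset$ for every $I\subseteq S$. The hull of a subset of $S$ is the intersection of the hulls of the traces $T=A\cap S$, $A\in\F$, that contain this subset. So for each $I$ there are at most $H$ traces, each containing $I$ or $S\setminus I$, whose hulls have no common point. A point of $S\setminus I$ cannot lie in all of those that contain $I$, since it also lies in all the others. Thus $I$ is an intersection, within $S$, of at most $H$ traces. By Sauer's lemma, $2^{|S|}\le\bigl(1+(|S|+1)^{8n}\bigr)^H$, which bounds $|S|$.
\end{proof}

\section{Discussion}\label{sec:disc}

The submultiplicative guarantee extends well beyond the real line once the sample points may be moved. For classes closed under complements, the Radon number determines how far it extends. In high dimension the guarantee is expensive, and the expense comes entirely from the requirement that the estimates form a distribution.

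Our bounds do not match in three cases: odd $d$, exponents $\alpha<1/2$, and halfspaces at constant confidence. For $\alpha<1/2$, the upper bounds for $\alpha=1/2$ remain valid. For halfspaces, a candidate atom cannot be confirmed merely by counting the samples below it, and we do not know whether \eqref{eq:N} is the right answer.

It would also be interesting to characterize the classes that admit proper estimators without assuming closure under complements, and to know whether the exponent $2^\rho$ in the proof of Theorem~\ref{t:radon} can be made polynomial in $\rho$.

\appendix

\section{Proof of Lemma~\ref{l:count}}\label{app:count}

\begin{proof}
Let $k_A\eqdef2\Lambda\sqrt{p_A/\tau}\ge2$. Call a point $x$ \emph{light} if $\sum_{A\in\cR:\,x\in A}1/k_A\le1$. Under $\sigma$ this sum has expectation at most $\sum_Ap_A/k_A\le1/2$, so the light points have measure at least $1/2$. They form a union of cells. Since $\sum_Ak_A\le2\Lambda^2/\tau$, it suffices to show that there are $O(T^{d/2})$ light cells, where $T\eqdef d+1+\sum_{A\in\cR}k_A$.

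Pick one representative from each light cell. We may assume that $\cR$ consists of halfspaces. Indeed, for orthants, replace the coordinates of the representatives and of the corners by their integer ranks, and map $x$ to $y=((d+1)^{x_i})_{i\le d}$. Then $x\le t$ if and only if $\sum_iy_i(d+1)^{-t_i}\le d$.

Add $d+1$ halfspaces, each with $k_A=1$, whose union is the exterior of a large simplex $\Sigma$ around the representatives. Perturb all the halfspaces so that they are open, their boundaries are in general position and avoid the representatives, and each contains the same representatives as before. The representatives now lie in distinct full-dimensional regions of the arrangement inside $\Sigma$. Every vertex of such a region is light, since an open halfspace that contains the vertex contains the region. A vertex belongs to $2^d$ regions. So it suffices to count the light vertices in $\Sigma$.

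Keep each halfspace $A$ independently with probability $1/k_A$, and let $P\subseteq\Sigma$ be the complement of the union of the kept ones. Then $P$ is empty or is a simple polytope. For a vertex $v$, let $D(v)$ be the $d$ halfspaces with $v$ on their boundary, and write $k(D)\eqdef\prod_{A\in D}k_A$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, a light vertex $v\in\Sigma$ is a vertex of $P$ with probability
\[\frac1{k(D(v))}\prod_{A\ni v}\Bigl(1-\frac1{k_A}\Bigr)\ge\frac1{4k(D(v))}.\]
The number of light vertices in $\Sigma$ is therefore at most $4\E\bigl[\sum_vk(D(v))\bigr]$, where the sum is over the vertices of $P$.

Fix a generic linear height function. At a vertex $v$ of $P$, each $A\in D(v)$ corresponds to the edge of $P$ that leaves the boundary of $A$. Split $D(v)$ into $D^-(v)$ and $D^+(v)$, according to whether this edge descends or ascends. In the face of $P$ that lies on the boundaries of all members of $D^-(v)$, every edge at $v$ ascends. So $v$ is the lowest point of that face, and $D^-(v)$ determines $v$. Likewise, $D^+(v)$ determines $v$.

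Let $W_i$ be the sum of $k(D)^2$ over all sets $D$ of $i$ kept halfspaces. By Cauchy--Schwarz,
\[\sum_vk(D(v))=\sum_{i=0}^d\ \sum_{v:\,|D^-(v)|=i}k(D^-(v))\,k(D^+(v))\le\sum_{i=0}^d\sqrt{W_iW_{d-i}}.\]
Finally, $\E[W_i]=\sum_{|D|=i}k(D)\le T^i$. By Cauchy--Schwarz again, the right-hand side above has expectation at most $(d+1)T^{d/2}$.
\end{proof}

\section{Proof of Lemma~\ref{l:dict}}\label{app:dict}

In this appendix $L\eqdef\ln\frac2{\tau\delta}$. A \emph{rounding} is a map $\phi$ from a set $U\subseteq\R^d$ onto a finite set $Y\subseteq\R^d$, with $\phi(x)\ge x$ for all $x\in U$. For an orthant $A$, note that $\phi(x)\in A$ implies $x\in A$.

To \emph{query} a list of $e^{O(L)}$ sets, draw $O(L/\tau)$ fresh samples and report, for each set $E$, the number $\frac32(f_E+\tau)$, where $f_E$ is the frequency of $E$. By Bernstein's inequality, we may assume that in $O(L)$ queries all reports lie in
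\begin{equation}\label{eq:query}
\bigl[\mu(E)+\tau,\ 2(\mu(E)+\tau)\bigr],
\end{equation}
at a cost of $\delta$ in the failure probability. As before, it suffices to obtain failure probability $O(\delta)$.

We first round a constant fraction of the mass, then almost all of it, and finally eliminate the tiny masses.

\begin{claim}\label{c:partial}
From $\tO(1/\tau)$ samples one can compute a rounding $\phi:U\to Y$ such that, with probability at least $1-\delta$, we have $\mu(U)\ge1/8$, and for every orthant $A$,
\[\mu\bigl(\{x\in U\cap A:\phi(x)\notin A\}\bigr)=O\bigl(\sqrt{\tau\mu(A)}+\tau\bigr),\qquad
|Y\cap A|\le\tO(\tau^{-d/2})\cdot(\mu(A)+\tau).\]
\end{claim}

\begin{proof}
Draw $O(L/\tau)$ samples. By \eqref{eq:vc}, we may assume that every slab $\{x:x_i\in J\}$, with $J$ an interval, has mass at most $\tau/(4d)$ if it contains no sample. The coordinates of the samples define a product grid. Let $\cG$ be the family of the $e^{O(L)}$ orthants whose corners are grid points, and let $B$ be the largest of them. Then $\mu(B)\ge3/4$. Every orthant $A$ contains a set $A'\in\cG\cup\{\emptyset\}$ that has the same grid points and satisfies $\mu(A\setminus A')\le\tau$. Our $Y$ will consist of grid points, so it suffices to prove the bounds for $A\in\cG$.

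Query $\cG$, let $p_A$ be the reports, and put $c_A\eqdef\sqrt{\tau p_A}\in[\tau,2]$. For a family $\cR\subseteq\cG$ with $B\in\cR$ and for $x\in B$, let $\phi_\cR(x)$ be the corner of the intersection of the members of $\cR$ that contain $x$. Let
\[\ell_\cR(A)\eqdef\mu\bigl(\{x\in A:\phi_\cR(x)\notin A\}\bigr).\]
This quantity vanishes for $A\in\cR$, and it can only decrease when $\cR$ grows.

Start with $\cR=\{B\}$ and $\cB=\cG$, and repeat the following round while $\cB\ne\emptyset$. Form a family $\cS$ by including each $A\in\cB$ independently with probability
\[\pi_A\eqdef\min\Bigl\{1,\frac{2d}{|\cB|c_A}\Bigr\},\]
and add $\cS$ to $\cR$. Then query the sets that define $\ell_\cR(A)$ for $A\in\cB$, and delete from $\cB$ each $A$ whose report is at most $4c_A$. By \eqref{eq:query}, a deleted set has $\ell_\cR(A)\le4c_A$ from then on, and a retained set has $\ell_\cR(A)>c_A$.

Consider a round that starts with $\cR$ and $\cB$, and fix $x\in B$. Call $A\in\cB$ \emph{critical} if $x\in A$ and $\phi_{\cR\cup(\cS\setminus\{A\})}(x)\notin A$. This event is independent of whether $A\in\cS$. If $A\in\cS$ is critical, then some coordinate of its corner is strictly smallest among the members of $\cR\cup\cS$ that contain $x$. So at most $d$ members of $\cS$ are critical, and
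\[\sum_{A\in\cB}\pi_A\Pr[A\text{ is critical}]\le d.\]
If $x\in A$ and $\phi_{\cR\cup\cS}(x)\notin A$, then $A$ is critical. Integrating over $x$ gives $\sum_{A\in\cB}\pi_A\E[\ell_{\cR\cup\cS}(A)]\le d$. The terms with $\pi_A=1$ vanish, so
\[\sum_{A\in\cB}\frac{\E[\ell_{\cR\cup\cS}(A)]}{c_A}\le\frac{|\cB|}2.\]
By Markov's inequality, in expectation at most half the members of $\cB$ have $\ell_{\cR\cup\cS}(A)>c_A$. So the expectation of $|\cB|$ times the indicator that \eqref{eq:query} has held so far at least halves in each round. We may therefore stop after $O(L)$ rounds, and $\cB$ is then empty except with probability $O(\delta)$.

In each round, $\sum_{A\in\cS}c_A$ is a sum of independent variables in $[0,2]$ with total mean at most $2d$. Hence, except with probability $\delta$, the final family satisfies $\sum_{A\in\cR}c_A=O(L^2)$. Lemma~\ref{l:count} provides $\tO(\tau^{-d/2})$ cells of total mass at least $1/2$. Restrict $\phi_\cR$ to those of them that lie in $B$. Its domain then has mass at least $1/4$. As $\phi_\cR$ is constant on cells, its range has size $m=\tO(\tau^{-d/2})$.

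It remains to thin the range. While some $A\in\cG$ contains more than $8mp_A$ points of the range, delete all these points, together with their preimages. The preimages lie in $A$, so their mass is at most $p_A$, which is less than $1/(8m)$ per deleted point. In total we lose mass at most $1/8$. At the end, $|Y\cap A|\le8mp_A\le16m(\mu(A)+\tau)$ for all $A\in\cG$.
\end{proof}

Say that an orthant $A$ \emph{loses} a point $x\in A$ under $\phi$ if $\phi(x)$ is undefined or lies outside $A$.

\begin{claim}\label{c:full}
From $\tO(1/\tau)$ samples one can compute a rounding with range $Y$ such that, with probability at least $1-\delta$, every orthant $A$ loses mass at most $\Delta_\tau(\mu(A))$ and satisfies $|Y\cap A|\le\tO(\tau^{-d/2})\cdot(\mu(A)+\tau)$. In particular, $|Y|=\tO(\tau^{-d/2})$.
\end{claim}

\begin{proof}
We extend the rounding in stages. Let $V$ be the set on which it is not yet defined, and query $V$ to get a report $p$. If $p\le4\tau$, stop; then $\mu(V)\le3\tau$. Otherwise $p/4\le\mu(V)\le p\le4$. Apply Claim~\ref{c:partial} to $\mu(\cdot\mid V)$, with parameter $\tau/p$ and failure probability $\delta/L$, and use the resulting rounding on $U\cap V$. The $\tO(p/\tau)$ conditional samples are obtained by rejection from $\tO(1/\tau)$ samples of $\mu$, except with probability $\delta/L$.

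Each stage multiplies $\mu(V)$ by at most $7/8$, and we stop once $\mu(V)\le\tau$. So there are $O(L)$ stages. Among the points rounded in one stage, an orthant $A$ loses mass at most
\[\mu(V)\cdot O\Biggl(\sqrt{\frac\tau p\cdot\frac{\mu(A)}{\mu(V)}}+\frac\tau p\Biggr)=O\bigl(\sqrt{\tau\mu(A)}+\tau\bigr).\]
Since $d\ge2$, the number of points that the stage adds to $Y\cap A$ is at most
\[\tO\bigl((p/\tau)^{d/2}\bigr)\Bigl(\frac{\mu(A)}{\mu(V)}+\frac\tau p\Bigr)\le\tO(\tau^{-d/2})\cdot(\mu(A)+\tau).\]
The total loss of $A$, including the final $V$, is $O(L)\bigl(\sqrt{\tau\mu(A)}+\tau\bigr)$. It is also at most $\mu(A)$. By \eqref{eq:Delta}, dividing $\tau$ by a polylogarithmic factor gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dict}]
Let $\phi$ be the rounding of Claim~\ref{c:full}, and let $Y_0$ be its range. Choose $M=\tO(\tau^{-d/2})$ so that $M\ge\tau^{-d/2}$, $|Y_0|\le M/2$, and $|Y_0\cap A|\le M(\mu(A)+\tau)$ for all orthants $A$.

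We build sets $Y_1,Y_2,\ldots$ without further samples. Let $\tau_i\eqdef\Gamma|Y_i|^{-2/d}$, where $\Gamma$ is a sufficiently large polylogarithmic function of $M$. If $\tau_i\le1$, apply Claim~\ref{c:full} to the uniform distribution on $Y_i$, with parameter $\tau_i$ and $\delta=1/2$. It shows that there exists a rounding $\phi_i$, defined on a subset of $Y_i$, whose range $Y_{i+1}$ has size at most $|Y_i|/2$, and under which each orthant $A$ loses at most
\[\sqrt{\tau_i\,|Y_i|\,|Y_i\cap A|}\]
points of $Y_i$. Fix such a rounding. If $\tau_i>1$, the empty rounding has these properties. We reach the empty set after $O(L)$ steps, and we output $Z\eqdef\bigcup_iY_i$, which has at most $M$ points.

Every point of $Y_{i+1}\cap A$ has a preimage in $Y_i\cap A$, so $|Y_i\cap A|\le|Y_0\cap A|$. The number of points that $A$ loses under $\phi_i$ is therefore at most
\begin{equation}\label{eq:lost}
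\sqrt{\Gamma M^{1-2/d}\cdot M(\mu(A)+\tau)}\le M\sqrt{\Gamma\tau(\mu(A)+\tau)}.
\end{equation}

To define the sets $E_z$, push the mass of $\mu$ through the levels. First move each $x$ to $\phi(x)\in Y_0$. Then, for $i=0,1,\ldots$, a point $y\in Y_i$ that has received mass at least $1/M$ at level $i$ keeps it, and any other point passes its mass to $\phi_i(y)$. Mass is discarded whenever the relevant rounding is undefined. Let $E_z$ be the set of all $x$ that end at $z$, at any level. These sets are disjoint, $E_z\subseteq\{x:x\le z\}$, and each $g_z$ is $0$ or at least $1/M$.

All moves go upward, so no mass enters an orthant $A$, and $g(A)\le\mu(A)$. The first move takes at most $\Delta_\tau(\mu(A))$ out of $A$. At each later level, every point that passes mass on carries less than $1/M$. By \eqref{eq:lost}, the mass taken out of $A$ at that level is at most $\sqrt{\Gamma\tau(\mu(A)+\tau)}$. Altogether,
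\[\mu(A)-g(A)\le\min\Bigl\{\mu(A),\ \tO(1)\cdot\bigl(\sqrt{\tau\mu(A)}+\tau\bigr)\Bigr\}.\]
By \eqref{eq:Delta}, dividing $\tau$ by a polylogarithmic factor completes the proof.
\end{proof}

\end{document}
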